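# Muon in Associative Memory Learning: A Short Proof of the Training Dynamics and a Corrected Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) describe how Muon trains a linear softmax memory whose $K$ items fall into $M$ frequency groups. All items are learned at one exponential rate, and under label noise the loss then stays near its minimum. We give a short proof of this theorem. A Kronecker identity turns Muon into scalar sign descent toward a slowly moving target, so no singular vectors are needed.

We also examine the scaling law $\mathcal O((\log K/T)^2)$ that they deduce for power-law frequencies with exponent $\beta$. It holds throughout their regime exactly when $\beta\le5/2$. For general $\beta$ we prove it with an additional term $(\log K)^2/(K^2M)$, and we show that this term cannot be removed.

## 1 Introduction

Muon (Jordan et al., 2024) replaces the gradient of a weight matrix by its matrix sign, and is now widely used to train language models. One explanation for its success is that it learns rare associations as quickly as common ones. Li et al. (2026), cited below as [L], make this precise in an associative memory model. Their main theorem describes Muon's trajectory without noise [L, Theorem 4.2] and with noise [L, Theorems 5.1 and 5.2]. Their scaling law [L, Theorem 5.8] is derived from it.

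Their proof constructs a singular value decomposition of the gradient and bounds the entries of its singular vectors. It then compares the iterates with two auxiliary trajectories to locate three phases.

For the last phase, it takes one step from an exact minimizer and treats this as the worst case [L, Appendix D.2.2]. This step has to be replaced. Wrong answers in different groups acquire different logits, so the iterates need not pass through a minimizer.

Our contributions are as follows.

**1. Dynamics.** One identity and one scalar observation (Section 6) give the noiseless rate, the descent bound, the critical times and an explicit oscillation bound. These hold for all frequencies and learning rates, without the condition $M\ll\sqrt K$ of [L]. A short drift argument extends the oscillation bound to infinite time. Section 6 and Appendices A and B together replace Appendices B.2, C.2 and D.2 of [L] as a proof of the main theorem.

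**2. Scaling laws.** Muon's scaling law follows at once when the budget $T$ is at most the group size. For longer budgets we prove a corrected law and give a counterexample to the original one. Only this correction needs the longer argument of Appendix C.

## 2 Related Work

**Associative memory.** Wang et al. (2025) relate Muon's advantage to the learning of rare associations, and Kim et al. (2026) study storage capacity with random embeddings. We take from [L] the model, the preservation of block symmetry, and the split into within-group contrasts and group means. Everything we use is reproved here. Chen et al. (2026) also record that noiseless within-group margins grow by exactly $\eta$ per step.

**Theoretical analysis of Muon.** The view of the matrix sign as steepest descent for the spectral norm is due to Carlson et al. (2015) and Bernstein and Newhouse (2024). Thrampoulidis et al. (2022) use block decompositions for imbalanced classes. Ruan et al. (2026) analyze Muon with within-group and between-group projectors in a different symmetric model. Here the between-group update is never computed: we use only its norm and its maximizing property.

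**Theory of scaling laws.** Kunstner and Bach (2025) derive scaling laws for sign descent on bigram models. Benhaim et al. (2026, Proposition 4.2) show that coordinatewise sign descent on the cross-entropy reaches a moving target and then stays within $2\eta$ of it. Our Proposition 6.2(c) is the same observation, applied to Muon's within-group margins. A scalar sign recursion for spectral descent also appears in Braun et al. (2026).

## 3 Preliminaries

**Notations.** We write $I_n$, $J_n$ and $\mathbf 1_n$ for the identity, the all-ones matrix and the all-ones vector. The standard basis vectors are $e_j$, and $A_j$ is column $j$ of a matrix $A$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\lesssim$ and $\eqsim$ hide constant factors, and $f\ll g$ means $f/g\to0$. Put $u=\mathbf 1_M/M$ and $\Pi=I_M-J_M/M$.

### 3.1 Associative memory learning

There are $K=MC$ query–answer pairs, arranged in $M$ consecutive groups of size $C$. An item $j$ in group $g$ has frequency $p_j=\tilde p_g/C$, where $\tilde p_1\ge\dots\ge\tilde p_M>0$ sum to one. We assume $C\ge8$ and set
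$$\delta=4/C,\qquad D=\operatorname{diag}(\tilde p),\qquad \langle A,B\rangle_D=\sum_g\tilde p_g\langle A_g,B_g\rangle .$$
The associated norm satisfies $\|A\|_D\le\|A\|$.

The query and answer embeddings are the columns of orthogonal matrices $E,\widetilde E\in\mathbb R^{K\times K}$, and the logits are $\widetilde E^\top WE$. Both optimizers below commute with orthogonal changes of basis, so we take $E=\widetilde E=I_K$. The prediction for query $j$ is then $S_j=\operatorname{softmax}(W_j)$.

### 3.2 Training

At noise level $\alpha\in[0,1)$, the label of query $j$ has distribution $P_j=(1-\alpha)e_j+\alpha\mathbf 1_K/K$. The losses and the gradient are
$$\mathcal L_j=-\sum_iP_{ij}\log S_{ij},\qquad \mathcal L=\sum_jp_j\mathcal L_j,\qquad -\nabla\mathcal L=(P-S)\operatorname{diag}(p).$$
Both optimizers start at $W=0$ and use a constant learning rate $\eta>0$.

- **Gradient descent (GD):** $W\leftarrow W-\eta\nabla\mathcal L$.
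- **Muon** (without momentum, as in [L]): $W\leftarrow W-\eta\operatorname{msgn}(\nabla\mathcal L)$, where $\operatorname{msgn}$ replaces every nonzero singular value by $1$.

### 3.3 Optimal loss and two standard facts

For $\alpha>0$, let $\Delta=\log(1+(1-\alpha)K/\alpha)$, so that $P_j=\operatorname{softmax}(\Delta e_j)$. The optimal loss is the entropy $\mathcal L^*=\alpha\log K+\mathcal O(1)$ of $P_j$, and $\mathcal L_j-\mathcal L^*=\mathrm{KL}(P_j\|S_j)$.

**(F1)** The map $\operatorname{msgn}$ ignores positive scalar factors and acts blockwise on orthogonal direct sums. The matrix $\operatorname{msgn}(A)$ has the same range as $A$, and it maximizes $\operatorname{tr}(V^\top A)$ over $\|V\|\le1$. All of this is immediate from the definition.

**(F2)** If $\pi=\operatorname{softmax}(w)$, Taylor's formula for log-sum-exp gives
$$\mathrm{KL}\big(\pi\,\|\operatorname{softmax}(w+v)\big)=\int_0^1(1-\tau)\operatorname{Var}_{\operatorname{softmax}(w+\tau v)}(v)\,d\tau .$$
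This is at most $\|v\|_\infty^2/2$. If $\|v\|_\infty\le1$, it is $\eqsim\operatorname{Var}_\pi(v)$, because each probability changes by a factor of at most $e^2$.

## 4 Warmup: The Noiseless Case

**Theorem 4.1.** *Let $\alpha=0$. Under Muon, for all $j$ and $t\ge0$,*
$$\log\big(1+(K-1)e^{-(1+\delta)\eta t}\big)\le\mathcal L_j(t)\le\log\big(1+(K-1)e^{-(1-\delta)\eta t}\big).$$
*The same bounds hold for $\mathcal L(t)$.*

The proof is in Appendix A. With $\eta=1$, this is the rate $Ke^{-(1+o_K(1))t}$ of [L, Theorem 4.2]. It holds as an upper bound for all $t$, and as a lower bound for $t\ge\log K$. The lower bound needs some such restriction because $\mathcal L_j\le\log K$, and the proof in [L] takes $t\to\infty$.

For comparison, we recall the argument of [L] for GD. All margins of item $j$ share a value $m$, which obeys $m\leftarrow m+\eta p_jK/(e^m+K-1)$. Hence $m\to\infty$, the increments of $e^m$ tend to $\eta p_jK$, and $\mathcal L_j(t)\sim(1-1/K)/(\eta p_jt)$.

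## 5 The Noisy Case and Scaling Laws

We now fix $\alpha\in(0,1)$.

### 5.1 Training dynamics

**Theorem 5.1 (Main theorem).** *Under Muon, the following hold.*

*(i) For every $\eta>0$, each item $j$ has a critical time*
$$\frac{\Delta}{(1+\delta)\eta}\le T_j^*\le\Big\lceil\frac{\Delta}{(1-\delta)\eta}\Big\rceil$$
*such that*
$$\mathcal L_j(t)\le\begin{cases}Ke^{-(1-\delta)\eta t}+(1+\delta)\alpha\eta t,&t\le T_j^*,\\[2pt] \mathcal L^*+2\eta^2(1+3t/C)^2,&t\ge T_j^*.\end{cases}$$

*(ii) There is a constant $A=A(\alpha,M,\tilde p)$ such that, if $K\ge A$ and $\eta\le1/A$, then*
$$\mathcal L_j(t)\le\mathcal L^*+A\eta^2\qquad\text{for all }j\text{ and all }t\ge A\log K/\eta .$$

The proof is in Appendix B. The hypotheses of (ii) follow the setting of [L, Section 5.1]: there $M$ and $\tilde p$ are constants, $K$ is large, and the proof of the oscillation bound assumes $\eta\ll1$.

Between $T_j^*$ and $A\log K/\eta$, part (i) bounds the excess loss by $4\eta^2+o_K(1)$. In this setting we therefore have $T_j^*=\Theta(\log K/\eta)$ and, for all $t$,
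$$\mathcal L_j(t)\lesssim\begin{cases}Ke^{-\eta(1+o_K(1))t}+\eta t,&t\le T_j^*,\\ \eta^2+\mathcal L^*,&t>T_j^*.\end{cases}$$
This is [L, Theorem 5.1]. Averaging over $j$ gives the three phases of [L, Theorem 5.2]. The total loss obeys the first bound up to $\min_jT_j^*$, the second after $\max_jT_j^*$, and their sum in between.

### 5.2 Scaling laws

As in [L], let $\tilde p_g\propto g^{-\beta}$ with $\beta>1$ fixed, and let $K,M,T\to\infty$ with
$$cM^\beta\le T\le M^\beta,\qquad(\log K)^{1/\beta}\le M\ll\sqrt K .$$
Constants may no longer depend on $M$.

**Theorem 5.2 (Scaling law for GD).** *If $\eta p_1\lesssim1$, then GD satisfies $\mathcal L(T)-\mathcal L^*\gtrsim(\log K)/T^{1-1/\beta}$.*

This is [L, Theorem 5.7]. Appendix C.1 proves it in four sentences.

**Theorem 5.3 (Scaling law for Muon).** *Run Muon with $\eta=\Theta(\log K/T)$.*

*(i) If $\eta T\ge\Delta/(1-\delta)$, then*
$$\mathcal L(T)-\mathcal L^*\lesssim\Big(\frac{\log K}{T}\Big)^2+\frac{(\log K)^2}{K^2M}.$$

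*(ii) If $K\sqrt M\ll T\ll KM$, then for every $\eta=\Theta(\log K/T)$,*
$$\mathcal L(T)-\mathcal L^*\gtrsim\frac{(\log K)^2}{K^2M}\gg\Big(\frac{\log K}{T}\Big)^2 .$$

The proof is in Appendix C. The learning rate chosen in [L, Appendix E.2] satisfies the condition in (i).

Part (i) gives the bound $(\log K/T)^2$ of [L, Theorem 5.8] whenever $T\lesssim K\sqrt M$. This covers the whole regime if $\beta\le5/2$.

If $\beta>5/2$, take $T=\lfloor M^\beta\rfloor$ and $K\eqsim M^m$ with $\max\{2,\beta-1\}<m<\beta-1/2$. These parameters lie in the regime and satisfy the hypothesis of (ii). So [L, Theorem 5.8] is false as stated for every $\beta>5/2$.

## 6 Muon as Sign Descent Toward a Moving Target

We omit the time index when it is clear.

### 6.1 An exact recursion

**Proposition 6.1.** *Every Muon iterate has the form*
$$W=\operatorname{diag}(a)\otimes I_C+X\otimes J_C,\qquad a\in\mathbb R^M,\quad X\in\mathbb R^{M\times M},$$
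*starting from $a=0$ and $X=0$. Let $q_g=\operatorname{softmax}(X_g)$, with $g$-th entry $q_{gg}$, and define*
$$k_g=\frac{q_{gg}}C,\qquad r_g=\frac1{1-k_g+k_ge^{a_g}}-\alpha,\qquad R_g=r_g(e_g-q_g)+\alpha(u-q_g).$$
*With $s_g=\operatorname{sgn}r_g$ and $U=\operatorname{msgn}(RD)$, one step of Muon is*
$$a\leftarrow a+\eta s,\qquad X\leftarrow X+\frac\eta C\big(U-\operatorname{diag}(s)\big).\tag{1}$$

*Proof.* Suppose $W$ has this form, and let $j$ lie in group $g$. The vector $\exp(W_j)$ is proportional to $q_g\otimes\mathbf 1_C/C+k_g(e^{a_g}-1)e_j$. Hence
$$S_j=(1-\alpha-r_g)e_j+(\alpha+r_g)\,q_g\otimes\mathbf 1_C/C .$$
Subtracting this from $P_j=(1-\alpha)e_j+\alpha\,u\otimes\mathbf 1_C/C$ gives
$$-C\,\nabla\mathcal L=\operatorname{diag}(r)D\otimes(I_C-J_C/C)+RD\otimes J_C/C .$$
The matrices $I_C-J_C/C$ and $J_C/C$ are complementary orthogonal projections. By (F1),
$$\operatorname{msgn}(-\nabla\mathcal L)=\operatorname{diag}(s)\otimes(I_C-J_C/C)+U\otimes J_C/C,$$
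which is (1). ∎

Since $\|U\|\le1$, each column of $X$ moves by at most $2\eta/C$ per step. Writing $x_g=\Pi X_g$ for the centered column, we get
$$\|x_g\|\le\|X_g\|\le2\eta t/C.\tag{2}$$
For long horizons we use two more properties of $U$. The columns of $R$ sum to zero, so (F1) gives
$$\Pi U=U,\qquad\langle U-V,R\rangle_D\ge0\quad\text{whenever }\|V\|\le1.\tag{3}$$

### 6.2 Tracking the target

For $\alpha>0$, define the target
$$\theta_g=\log\Big(1+\frac{e^\Delta-1}{Mq_{gg}}\Big),$$
and let $T_g$ be the first time at which $a_g\ge\theta_g$.

**Proposition 6.2.**

*(a) $r_g$ has the sign of $\theta_g-a_g$, and $|r_g|\eqsim\min\{1,|\theta_g-a_g|\}$ with constants depending only on $\alpha$.*

*(b) $|\theta_g-\Delta|\le2\|x_g\|\le\delta\eta t$.*

*(c) $a_g=\eta t$ for $t\le T_g$, and $|a_g-\theta_g|\le2\eta$ for all $t\ge T_g$.*

*Proof.* (a) We have $k_ge^{\theta_g}=1/\alpha-1+k_g$, so
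$$r_g=\frac{\alpha k_g(e^{\theta_g}-e^{a_g})}{1-k_g+k_ge^{a_g}}.$$
Since $1-k_g\eqsim1\eqsim k_ge^{\theta_g}$, this is within positive constant factors of $\tanh((\theta_g-a_g)/2)$.

(b) The target is $1$-Lipschitz in $\log q_{gg}$, whose gradient in $X_g$ is $e_g-q_g$. Thus $\theta_g$ is a $2$-Lipschitz function of $x_g$, and it equals $\Delta$ at $x_g=0$. Now use (2).

(c) By (a), $a_g$ steps by $\eta$ toward $\theta_g$. By the Lipschitz bound, $\theta_g$ moves by at most $\delta\eta\le\eta$ per step. So the gap is at most $2\eta$ at the first crossing. From a gap of at most $2\eta$, the step of $a_g$ leaves at most $\eta$, and the step of $\theta_g$ adds at most $\eta$. ∎

## 7 Conclusions and Limitations

In this model, Muon moves each within-group margin at speed $\eta$ and all remaining coordinates at speed $\mathcal O(\eta/C)$. This separation explains both the common learning speed and the oscillation. The slow coordinates also produce the extra term in the scaling law.

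**Infinite horizons.** Theorem 5.1(ii) needs a small learning rate, which [L] assumes in its proof but not in its statement. For large $\eta$ we prove only part (i), which gives the two-phase bound while $\eta t\lesssim C\sqrt{\log K}$. The constant $A$ depends on $(M,\tilde p)$, and Theorem 5.3(ii) shows that it must.

**Very long budgets.** We do not know whether the extra term in Theorem 5.3(i) is sharp when $T\gtrsim KM$.

**Scope.** We do not revisit the fixed-$K$ lower bound for noisy GD or the SignGD comparison in [L].

## Appendix A. Proof for the Noiseless Case

*Proof of Theorem 4.1.* When $\alpha=0$, every $r_g$ is positive, so $a_g=\eta t$. Let $j$ lie in group $g$, and let $i\ne j$ lie in group $\ell$. By (2),
$$W_{jj}-W_{ij}=a_g+X_{gg}-X_{\ell g}\in[(1-\delta)\eta t,\ (1+\delta)\eta t].\tag{4}$$
Substitute this into $\mathcal L_j=\log\big(1+\sum_{i\ne j}e^{W_{ij}-W_{jj}}\big)$, and average over $j$ for $\mathcal L$. ∎

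## Appendix B. Proof for the Noisy Case

### B.1 Proof of Theorem 5.1(i)

For $j$ in group $g$, set $T_j^*=T_g$. Proposition 6.2(b,c) gives $\eta t<\Delta+\delta\eta t$ for $t<T_g$, and $\eta T_g\ge\Delta-\delta\eta T_g$. These are the stated bounds on $T_j^*$.

For $t\le T_g$ we have $a_g=\eta t$, so (4) holds. The descent bound then follows from
$$\mathcal L_j=\log\Big(1+\sum_{i\ne j}e^{W_{ij}-W_{jj}}\Big)+\frac\alpha K\sum_{i\ne j}(W_{jj}-W_{ij}).$$

Now let $t\ge T_g$. Up to a constant vector, $W_j=\Delta e_j+v$ with
$$v=(a_g-\Delta)e_j+x_g\otimes\mathbf 1_C.\tag{5}$$
Proposition 6.2 gives $|a_g-\Delta|\le2\eta+2\|x_g\|$. By (F2),
$$\mathcal L_j-\mathcal L^*\le\tfrac12\big(2\eta+3\|x_g\|\big)^2,\tag{6}$$
and (2) finishes the proof. ∎

### B.2 Proof of Theorem 5.1(ii)

Constants here depend on $\alpha$, $M$ and $\tilde p$. Put $h=\eta/C$, $\bar T=\max_gT_g$, $\mu=\sqrt{\tilde p_M}$ and
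$$Y=\Pi\big(X+(\operatorname{diag}(a)-\Delta I_M)/C\big),\qquad y=\|Y\|_D .$$
By (1) and (3), one step is $Y\leftarrow Y+hU$. Hence $y$ changes by at most $h$ per step, and $y_{\bar T}\lesssim(\log K)/C$.

Let $t\ge\bar T$. Proposition 6.2 gives $|r_g|\lesssim\eta$ and $\|x_g-Y_g\|\le(2\eta+2\|x_g\|)/C$. Therefore $\|x_g\|\lesssim y+\eta$, and by (6) it suffices to show that $y\lesssim\eta$ from some time $\mathcal O(\log K/\eta)$ on.

Since $q_g=u+x_g/M+\mathcal O(\|x_g\|^2)$, we can write
$$R=-\frac\alpha MY+Z,\qquad\|Z\|_D\lesssim\eta+y/C+y^2 .$$
For $y>0$, apply (3) to $V=-\mu Y/y$, whose Frobenius norm is at most $1$. This gives
$$\langle U,Y\rangle_D\le-\mu y+\frac{2M}\alpha\|Z\|_D .$$
So there are constants $A_1\ge1/\mu$ and $c_1>0$ such that, for large $C$, the right side is at most $-\frac34\mu y$ whenever $A_1\eta\le y\le c_1$. In that range $h\le\mu y/2$, and therefore
$$y_{t+1}^2\le y_t^2-\tfrac32\mu hy_t+h^2\le(y_t-\mu h/2)^2 .$$

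Take $K$ large and $\eta$ small, so that $y_{\bar T}\le c_1$ and $(A_1+1)\eta\le c_1$. Then $y$ falls by at least $\mu h/2$ per step until it drops below $A_1\eta$, which takes $\mathcal O(\log K/\eta)$ steps. It never again exceeds $(A_1+1)\eta$. ∎

## Appendix C. Scaling Law Analysis

### C.1 Analysis of GD

*Proof of Theorem 5.2.* Each logit of query $j$ moves by at most $\eta p_j$ per step. In groups $g\ge M/2$ we have $\eta p_jT\lesssim g^{-\beta}M^\beta\lesssim1$, so $\mathcal L_j(T)\ge\log K-\mathcal O(1)$. These groups therefore have excess loss at least $(1-\alpha)\log K-\mathcal O(1)$, and their total mass is $\eqsim M^{1-\beta}\eqsim T^{-(1-1/\beta)}$. All other excess losses are nonnegative. ∎

### C.2 Analysis of Muon: reduction to the slow coordinates

If $T\le C$, Theorem 5.3(i) is immediate from Theorem 5.1(i). Assume from now on that $T>C$ and $t\le T$. Put
$$h=\eta/C,\qquad b=(\log K)/C,\qquad\bar T=\max_gT_g .$$
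Then $\eta\lesssim b\to0$ and $hT\lesssim b$. By (2), $\|x_g\|\lesssim b$.

Define
$$Q_g=q_g-u,\qquad\phi_g=\mathrm{KL}(u\|q_g)=\log\Big(\frac1M\sum_\ell e^{x_{\ell g}}\Big),\qquad\Phi=\sum_g\tilde p_g\phi_g .$$
On the unit ball, the Hessian of log-sum-exp has norm $\mathcal O(1/M)$. Together with (F2), this gives
$$\phi_g\eqsim\|x_g\|^2/M,\qquad\|Q_g\|\lesssim\|x_g\|/M\lesssim b/M.\tag{7}$$
With $\lambda=\log(Mq_{gg})=x_{gg}-\phi_g$, the target is $\theta_g=\Delta-\lambda+\log(1+e^{-\Delta}(e^\lambda-1))$. Since $e^{-\Delta}\lesssim1/K$,
$$\theta_g=\Delta-x_{gg}+\mathcal O(\|x_g\|/M).\tag{8}$$

**Lemma C.1.** *We have $\mathcal L-\mathcal L^*\gtrsim\Phi$. If $t\ge\bar T$, then also $\mathcal L-\mathcal L^*\lesssim\eta^2+\Phi$.*

*Proof.* Let $j$ lie in group $g$, and condition on the label differing from $j$. This event has $P_j$-probability at least $\alpha/2$. Conditionally, $P_j$ is uniform, and $S_j$ is the softmax of a vector containing each entry of $x_g$ either $C$ or $C-1$ times. The chain rule for KL and (F2) give $\mathcal L_j-\mathcal L^*\gtrsim\|x_g\|^2/M$.

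For $t\ge\bar T$, equation (8) and Proposition 6.2(c) show that the vector (5) has $|v_j|\lesssim\eta+\|x_g\|/M$. By (F2),
$$\mathcal L_j-\mathcal L^*\lesssim\sum_iP_{ij}v_i^2\lesssim\eta^2+\|x_g\|^2/M .$$
Average both bounds over $j$ and use (7). ∎

### C.3 A comparison inequality

Let $\nu=\sqrt{1-1/M}$, and let $n_g=\Pi e_g/\nu$, a unit vector. We apply (3) to the classical Helmert contrasts. For $g<M$, let $V_g$ be the unit vector along
$$e_g-\frac1{M-g+1}\sum_{\ell\ge g}e_\ell,$$
and let $V_M=0$. These columns are orthogonal, so $\|V\|\le1$. Define
$$\gamma_g=1-s_g\langle U_g,n_g\rangle,\qquad\rho_g=1-\langle V_g,n_g\rangle,\qquad\varepsilon^2=M^{-2}+\sum_g\tilde p_g\rho_g .$$
Direct computation gives
$$\rho_g\le1-\langle V_g,n_g\rangle^2=\frac{g-1}{(M-1)(M-g+1)} .$$
Splitting the sum at $M/2$ yields $\varepsilon^2\lesssim M^{-2}\sum_{g\le M}g^{1-\beta}+M^{-\beta}\log M$. Thus
$$\varepsilon^2\lesssim1/M\quad\text{for all }\beta>1,\qquad\varepsilon\eqsim1/M\quad\text{for }\beta>2.\tag{9}$$

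Put $H=U-V\operatorname{diag}(s)$ and $N=(V-\Pi)\operatorname{diag}(s)$, so that one step is $\Pi X\leftarrow\Pi X+h(H+N)$. We have $\|U_g-s_gn_g\|^2\le2\gamma_g$, $\|V_g-n_g\|^2\le2\rho_g$ and $1-\nu\le1/M$. Hence
$$\|H_g\|^2\le4(\gamma_g+\rho_g),\qquad\|N\|_D\le3\varepsilon.\tag{10}$$

**Lemma C.2.** *For large $K$,*
$$\alpha\langle H,Q\rangle_D+\frac12\sum_g\tilde p_g|r_g|\gamma_g\le2\varepsilon^2\max_g|r_g| .$$

*Proof.* Since $R_g=\nu r_gn_g-(\alpha+r_g)Q_g$, the inequality $\langle H,R\rangle_D\ge0$ from (3) reads
$$\alpha\langle H,Q\rangle_D\le\sum_g\tilde p_g\big[\nu|r_g|(\rho_g-\gamma_g)-r_g\langle H_g,Q_g\rangle\big].$$
By (7) and (10),
$$|\langle H_g,Q_g\rangle|\le\|H_g\|^2/16+4\|Q_g\|^2\le(\gamma_g+\rho_g)/4+M^{-2}.$$
Now use $3/4\le\nu\le1$. ∎

### C.4 Proof of Theorem 5.3(i)

Put $\omega=b\varepsilon/\sqrt M$. Choose a constant $B\ge1$ such that $|\theta_g-\Delta|\le Bb/2$ for all $g$ and all $t\le T$. We divide the steps $t<T$ into three stages. The estimates in each stage hold for every $\eta=\Theta(\log K/T)$, though the later stages may be empty.

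**Stage 1: $\eta t\le\Delta-Bb$.** Here $\theta_g-a_g\eqsim\Delta-\eta t$ for every $g$. By Proposition 6.2(a), the $r_g$ are within constant factors of one another and are $\gtrsim b$.

Let $\Gamma=\sum_g\tilde p_g\gamma_g$. Divide the inequality of Lemma C.2 by $\max_gr_g$, and use (10) and $\|Q\|_D\lesssim b/M\le b\varepsilon$. This gives $\Gamma\lesssim\varepsilon^2+\varepsilon\sqrt\Gamma$, so
$$\Gamma\lesssim\varepsilon^2.\tag{11}$$
By (10), $\Pi X$ moves by $\mathcal O(hT\varepsilon)=\mathcal O(b\varepsilon)$ in $\|\cdot\|_D$ during this stage.

**Stage 2: the remaining steps before $\bar T$.** Since $\eta\bar T\le\Delta+\mathcal O(b)$, there are $\mathcal O(b/\eta)$ such steps. Each moves $\Pi X$ by at most $2h$, for a total of $\mathcal O(b/C)=o(b/M)$. By (7), $\Phi\lesssim\omega^2$ at the end of this stage.

**Stage 3: $t\ge\bar T$.** Now $|r_g|\lesssim\eta$. Taylor's formula gives
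$$\Phi_{t+1}-\Phi_t\le h\langle H+N,Q\rangle_D+\mathcal O(h^2/M).$$
Use Lemma C.2, (7), (10) and $h/M=\eta/K\le\eta\varepsilon^2$ to obtain
$$\Phi_{t+1}-\Phi_t+\frac h{2\alpha}\sum_g\tilde p_g|r_g|\gamma_g\lesssim h\Big(\eta\varepsilon^2+\varepsilon\sqrt{\Phi_t/M}\Big).$$
Define
$$\Phi_{\max}=\max_{\bar T\le t\le T}\Phi_t,\qquad\Lambda=h\sum_{\bar T\le t<T}\sum_g\tilde p_g|r_g|\gamma_g .$$
Sum the last inequality up to the maximizing time, and also up to $T$. Since $b\varepsilon^2\lesssim\omega$ by (9), we get $\Phi_{\max}+\Lambda\lesssim\omega^2+\omega\eta+\omega\sqrt{\Phi_{\max}}$. Therefore
$$\Phi_{\max}+\Lambda\lesssim\omega^2+\eta^2.\tag{12}$$

The hypothesis of (i) ensures $T\ge\bar T$, so Lemma C.1 gives $\mathcal L(T)-\mathcal L^*\lesssim\eta^2+\omega^2$. If $\beta>2$, then $\omega^2\eqsim(\log K)^2/(K^2M)$ by (9). If $\beta\le2$, then $T\le M^2\le K$, and (9) gives $\omega\lesssim(\log K)/K\lesssim\eta$. ∎

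### C.5 Proof of Theorem 5.3(ii)

Put $\kappa=(\log K)/K=b/M$. The hypothesis forces $T>C$ and $\beta>2$, and it says that
$$\kappa/M\ll\eta\ll\kappa/\sqrt M\eqsim\omega .$$
Since $\tilde p_1\eqsim1$, Lemma C.1 and (7) reduce the claim to $x_{11}(T)\gtrsim\kappa$.

Define $\zeta$ by
$$x_{11}=\chi a_1-\zeta,\qquad\chi=\nu(1-\nu)/C\eqsim1/K .$$
At time $T$, either $a_1=\eta T$ or $a_1=\Delta+o(1)$. In both cases $\chi a_1\gtrsim\kappa$. It therefore suffices to prove $\zeta_T=o(\kappa)$.

By (1) and (3), the increment of $x_{11}$ is $h\nu(\langle U_1,n_1\rangle-\nu s_1)$. Hence $\zeta_0=0$ and
$$|\zeta_{t+1}-\zeta_t|=h\nu\,|s_1-\langle U_1,n_1\rangle|\le h\gamma_1\le2h.\tag{13}$$
By (9) and (11), Stage 1 changes $\zeta$ by $\mathcal O(b/M^2)=o(\kappa)$. Stage 2 changes it by $\mathcal O(b/C)=o(\kappa)$. If $T\le\bar T$, we are done.

In Stage 3, (7) and (12) give $\|x_1\|\lesssim\kappa$. Since $\kappa/M\ll\eta$, equation (8) becomes
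$$a_1-\theta_1=(1+\chi)a_1-\Delta-\zeta+o(\eta).$$
The margin $a_1$ always lies in $\eta\mathbb Z$. Consider the periodic function
$$f(z)=\max\big\{0,\ \operatorname{dist}\big(z+\Delta,(1+\chi)\eta\mathbb Z\big)-\eta/4\big\}.$$
Because $h=o(\eta)$, every $z$ between $\zeta_t$ and $\zeta_{t+1}$ satisfies $f(z)\le|a_1-\theta_1|\lesssim|r_1|$, with the right sides taken at time $t$. By (13) and (12),
$$\Big|\int_{\zeta_{\bar T}}^{\zeta_T}f(z)\,dz\Big|\lesssim h\sum_{\bar T\le t<T}|r_1|\gamma_1\lesssim\Lambda\lesssim\frac{\kappa^2}M .$$
The period of $f$ is at most $2\eta$, and its integral over one period is at least $\eta^2/16$. Consequently
$$|\zeta_T-\zeta_{\bar T}|\lesssim\eta+\frac{\kappa^2}{M\eta}=o(\kappa).\qquad∎$$
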